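# Split variational inclusion and fixed point problems with a merely monotone selection rule: a barrier for deterministic methods and convergence theorems for tame data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity methods select a common solution of a split variational inclusion and finitely many fixed point problems through a strongly monotone variational inequality. We study the borderline case, where the selecting operator is $I-V$ with $V$ nonexpansive, and we assume no error bound.

First, no deterministic method that evaluates the data, their derivatives and their resolvents converges to a solution on all $C^\infty$ convex instances in $\mathbb R^3$. In $\ell^2$, no such method converges strongly on all instances with a unique solution, although weak convergence is attainable there.

We then take finite-dimensional problems with a nonempty bounded solution set, and nonincreasing weights $\alpha_m\to0$ with $\sum\alpha_m=\infty$. For convex data definable in an o-minimal structure, including semialgebraic and real analytic data, the diagonal proximal gradient method with a constant admissible step converges to a solution for all such weights. The averaged viscosity iteration converges for all subanalytic nonexpansive data if and only if $\sum\alpha_m^q$ is finite for every $q>1$ or infinite for every $q>1$.

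**Keywords:** Split variational inclusion problem, Hierarchical fixed point problem, Nonexpansive mapping, Bilevel optimization, O-minimal structure, Strong convergence

**2020 MSC:** 47H09, 47J25, 49J40, 90C25, 03C64

## 1 Introduction

Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces, $B_j:\mathbb H_j\to2^{\mathbb H_j}$ maximal monotone operators with resolvents $J_\lambda^{B_j}$, and $\mathbb A:\mathbb H_1\to\mathbb H_2$ a bounded linear operator. The split variational inclusion problem [9, 23] asks for $x$ such that

$$0\in B_1x,\qquad 0\in B_2(\mathbb Ax).\tag{1.1}$$

Given nonexpansive mappings $S_1,\dots,S_N$, let $\mathcal J$ be the set of solutions of (1.1) fixed by every $S_i$. We assume $\mathcal J\ne\emptyset$.

In 2023, building on Kazmi and Rizvi [20], Husain, Khairoowala and Asad [19] studied the iteration

$$\begin{cases}v_m=J_\lambda^{B_1}\big(x_m+\delta\mathbb A^*(J_\lambda^{B_2}-I)\mathbb Ax_m\big),\\ w_m=\gamma_mx_m+(1-\gamma_m)S_N^m\cdots S_1^mv_m,\\ x_{m+1}=\alpha_m\beta g(x_m)+\sigma_mx_m+\big((1-\sigma_m)I-\alpha_m\mu\mathbb D\big)w_m.\end{cases}\tag{1.2}$$

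Here $S_i^m=(1-\delta_m^i)I+\delta_m^iS_i$, $0<\delta<\|\mathbb A\|^{-2}$, the mapping $g$ is $\rho$-Lipschitzian, and $\mathbb D$ is strongly positive with coefficient $\gamma$. Their strong convergence theorem assumes $\mu\gamma>\beta\rho$. The limit solves

$$\tilde x\in\mathcal J,\qquad\langle(\mu\mathbb D-\beta g)\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in\mathcal J.\tag{1.3}$$

The strict inequality excludes basic selection rules, such as minimizing a linear cost over $\mathcal J$. This paper concerns the equality $\mu\gamma=\beta\rho$.

The problem has a short form. Let $\mathbb D$ be self-adjoint and keep $\gamma_m,\delta_m^i\in(0,1)$ constant. Then $w_m=Tx_m$, where $T$ is nonexpansive and $Fix(T)=\mathcal J$. Put $\kappa=\mu\|\mathbb D\|$ and $V=T+\kappa^{-1}(\beta g-\mu\mathbb DT)$. The mapping $V$ is Lipschitzian with constant $1-(\mu\gamma-\beta\rho)/\kappa$, and $I-V=\kappa^{-1}(\mu\mathbb D-\beta g)$ on $\mathcal J$. So (1.3) becomes the hierarchical problem

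$$\tilde x\in\mathcal J=Fix(T),\qquad\langle\tilde x-V\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in\mathcal J,\tag{1.4}$$

whose solution set we denote by $\Gamma$. After renaming $\kappa\alpha_m/(1-\sigma_m)$ as $\alpha_m$, iteration (1.2) becomes

$$x_{m+1}=\sigma_mx_m+(1-\sigma_m)U_{\alpha_m}x_m,\qquad U_\alpha=(1-\alpha)T+\alpha V.\tag{1.5}$$

From now on, $T$ and $V$ are arbitrary nonexpansive mappings of a real Hilbert space $\mathbb H$.

In 2006, Moudafi and Maingé [25] studied weak cluster points of approximating curves for (1.4). Moudafi [24] introduced (1.5) in 2007, and Marino and Xu [22] obtained strong convergence of a regularized scheme under a Hölder error bound. Recent rate estimates such as [11, Proposition B.2] still require a strict contraction.

When $T=I-\nabla f$ and $V=I-\nabla\varphi$ with $f,\varphi$ convex, (1.4) is the bilevel problem of minimizing $\varphi$ over $\operatorname{argmin}f$. Cabot [10] and Solodov [27] took steps of length $\lambda_m$ on $f+\varepsilon_m\varphi$. They proved $\operatorname{dist}(x_m,\Gamma)\to0$ in finite dimensions when $\Gamma$ is bounded. Convergence of the sequence itself has been obtained under conditions of the type

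$$\sum_m\lambda_m\sup_x\big[f^*-f(x)+\varepsilon_m(\varphi^*-\varphi(x))\big]<\infty,\tag{1.6}$$

where $f^*,\varphi^*$ are the optimal values; see [1, 2, 8, 10]. Results for arbitrary decreasing parameters are known for particular penalty methods [3, 12].

On the negative side, Bolte and Pauwels [7] built smooth convex counterexamples for several specific algorithms. Zhang et al. [28] excluded finite-step guarantees on $|\varphi(x_m)-\varphi^*|$ for zero-respecting methods. Neither result excludes an asymptotically convergent method.

We ask whether some method solves (1.4) without an extra condition, and when the classical methods do. The answers are as follows.

1. No deterministic method based on local evaluations and resolvents converges to a solution on all $C^\infty$ convex problems in $\mathbb R^3$. In $\ell^2$, uniqueness of the solution allows weak convergence but not strong convergence (Theorem 3.1, Remark 3.3). So this problem admits no weak-to-strong principle like that of [4].
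2. For tame convex data in $\mathbb R^d$, with $\Gamma$ nonempty and bounded and with nonincreasing weights, condition (1.6) is unnecessary (Theorem 3.4). In particular, the barrier for $C^\infty$ data disappears for real analytic data.
3. For subanalytic nonexpansive data in finite dimensions, with $\Gamma$ nonempty and bounded, we determine exactly which nonincreasing weights always make (1.5) converge (Theorem 3.7). Among the powers $m^{-p}$, $0<p\le1$, only $p=1$ does. Logarithmic weights also do.

The first proof combines a resisting oracle [26] with a diagonal argument of the kind used by Gold [17]. The convergence proofs compare the iterates with moving points of finite variation, as in [3]. They obtain such points from o-minimality, as is done for central paths in [18]. They also use the sublevel-set property behind self-contracted curves [14]. The new step is to choose the moving points inside small neighbourhoods of the unknown cluster set.

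## 2 Preliminaries

Write $\Phi=I-T$ and $\Psi=I-V$, and let $P_K$ denote the metric projection onto $K$. For a nonexpansive $U$ and $R=I-U$ we have

$$\langle Rx-Rz,x-z\rangle\ge\tfrac12\|Rx-Rz\|^2.\tag{2.1}$$

If $Uz=z$ and $\sigma\in[0,1]$, then

$$\|\sigma x+(1-\sigma)Ux-z\|^2\le\|x-z\|^2-\sigma(1-\sigma)\|Rx\|^2.\tag{2.2}$$

By Minty's lemma, a point $\tilde x\in\mathcal J$ lies in $\Gamma$ if and only if $\langle\Psi z,\tilde x-z\rangle\le0$ for all $z\in\mathcal J$. In particular, $\Gamma$ is closed and convex. We use the following conditions:

- **(C1)** $0<\alpha_m\le\frac12$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$;
- **(C2)** $0<\underline\sigma\le\sigma_m\le\overline\sigma<1$;
- **(C3)** $\{\alpha_m\}$ is nonincreasing.

**Lemma 2.1.** *Under (C1) and (C2), there are $c_1,c_2>0$ such that (1.5) satisfies, for all $z\in\mathcal J$,*

$$\begin{aligned}\|x_{m+1}-z\|^2\le{}&\|x_m-z\|^2-c_1\big(\|\Phi x_m\|^2+\alpha_m\|\Psi x_m-\Psi z\|^2\big)\\&-2(1-\sigma_m)\alpha_m\langle\Psi z,x_m-z\rangle+c_2\alpha_m^2\|\Psi z\|^2.\end{aligned}\tag{2.3}$$

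*If $\{x_m\}$ converges strongly, its limit lies in $\Gamma$.*

**Proof.** Drop the index $m$. Put $\lambda=1-\sigma$, $R=(1-\alpha)\Phi+\alpha\Psi$ and $E=(1-\alpha)\|\Phi x\|^2+\alpha\|\Psi x-\Psi z\|^2$. Then $Rz=\alpha\Psi z$. By (2.1) and convexity,

$$\langle Rx-Rz,x-z\rangle\ge E/2,\qquad\|Rx\|^2\le(1+\underline\sigma)E+(1+1/\underline\sigma)\alpha^2\|\Psi z\|^2.$$

Expanding $\|x-\lambda Rx-z\|^2$ gives (2.3), because $\lambda-(1+\underline\sigma)\lambda^2\ge(1-\overline\sigma)\underline\sigma^2$.

If $x_m\to\bar x$, then (1.5) gives $\Phi\bar x=0$. If $\langle\Psi z,\bar x-z\rangle>0$ for some $z\in\mathcal J$, summing (2.3) contradicts (C1). Minty's lemma gives $\bar x\in\Gamma$. □

The next lemma is a variant of the approximating curve argument of [25].

**Lemma 2.2.** *Let $\Gamma\neq\emptyset$ lie in the interior of a closed ball $K$. Let $t_n\to0^+$, and let $y_n\in K$ satisfy $\|y_n-P_KU_{t_n}y_n\|=o(t_n)$. Then every weak cluster point of $\{y_n\}$ lies in $\Gamma$. If $\dim\mathbb H<\infty$, then $U_\alpha$ has a fixed point in $K$ for all small $\alpha>0$.*

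**Proof.** The projection inequality gives $\langle y_n-U_{t_n}y_n,y_n-z\rangle\le o(t_n)$ for $z\in K$. For $z\in\mathcal J\cap K$, (2.1) then yields

$$\tfrac12(1-t_n)\|\Phi y_n\|^2+t_n\langle\Psi z,y_n-z\rangle\le o(t_n).$$

By demiclosedness and Minty's lemma, every weak cluster point belongs to the solution set $\Gamma_K$ of (1.4) with $\mathcal J\cap K$ in place of $\mathcal J$.

The set $\Gamma_K$ is convex, and $\Gamma_K\cap\operatorname{int}K=\Gamma$. Hence the half-open segment from a point of $\Gamma$ towards any point of $\Gamma_K$ lies in the closed set $\Gamma$. So $\Gamma_K=\Gamma$.

In finite dimensions, $P_KU_\alpha$ has a fixed point $y_\alpha$. By the first part, $y_\alpha\in\operatorname{int}K$ for small $\alpha$, and then $U_\alpha y_\alpha=y_\alpha$. □

We call a Hessian *positive* if it is at least $cI$ for some $c>0$.

**Lemma 2.3.** *Let $Z$ be a nonempty bounded closed convex subset of a separable Hilbert space. There is a convex $C^\infty$ function $h_Z\ge0$ with zero set $Z$, whose derivatives of each order $\ge1$ are bounded, and whose Hessian is positive at every point outside $Z$.*

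**Proof.** For $w\notin Z$, put $p=P_Zw$ and $n=(w-p)/\|w-p\|$. The closed ball with centre $p-tn$ and radius $(t^2+(\operatorname{diam}Z)^2)^{1/2}$ contains $Z$, and it excludes $w$ when $t$ is large. By separability, $Z$ is therefore a countable intersection of closed balls with centres $b_j$ and radii $r_j>0$.

Let $\vartheta$ be the smooth function with $\vartheta(t)=0$ for $t\le0$ and $\vartheta''(t)=e^{-t-1/t}$ for $t>0$. Put $h_j(x)=\vartheta(\|x-b_j\|-r_j)$. This function is convex and smooth, its derivatives of order $\ge1$ are bounded, and its Hessian is positive outside the $j$-th ball. Take $h_Z=\sum c_jh_j$, where $c_j>0$ and $c_j\sup\|D^ih_j\|\le2^{-j}$ for $1\le i\le j$. □

**Definition 2.4.** Fix an o-minimal structure on the real field [15, 16]. A function, mapping or one-parameter family on $\mathbb R^d$ is *tame* if it is definable, jointly with the parameter, when $x$ is restricted to any ball. It is *subanalytic* if this holds for the structure $\mathbb R_{\rm an}$.

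Semialgebraic mappings and real analytic mappings on $\mathbb R^d$ are subanalytic. Functions built from these with $\exp$ and $\log$ are tame for the structure $\mathbb R_{\rm an,exp}$.

**Lemma 2.5** ([6, 15, 16]).

1. *A definable family of nonempty sets has a definable selection.*
2. *A definable real function on $(0,\varepsilon_0]$ is monotone on some interval $(0,\varepsilon_1)$.*
3. *If $\omega\ge0$ is definable in $\mathbb R_{\rm an}$ on $(0,\varepsilon_0]$, then near $0$ either $\omega\equiv0$, or $\omega(\varepsilon)\ge\varepsilon^q$ for some $q>0$.*
4. *If $\Phi$ is continuous and subanalytic and has a zero, then on each ball $\operatorname{dist}(x,\Phi^{-1}(0))\le C\|\Phi x\|^\theta$ for some $C>0$ and $\theta\in(0,1]$.*

**Lemma 2.6.** *Let $Y\subset\mathbb R^d$ be a finite union of closed balls. Let $G_\varepsilon:\mathbb R^d\to(-\infty,+\infty]$ be a tame family of lower semicontinuous functions, and let $\varepsilon_m>0$ be nonincreasing with limit $0$. Then there are $z_m\in\operatorname{argmin}_YG_{\varepsilon_m}$ with $\sum\|z_{m+1}-z_m\|<\infty$.*

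**Proof.** Choose a definable selection $z(\varepsilon)\in\operatorname{argmin}_YG_\varepsilon$. Its coordinates are bounded, and they are monotone near $0$. Take $z_m=z(\varepsilon_m)$. □

**Lemma 2.7.** *Let $\{x_m\}\subset\mathbb R^d$ be bounded. Suppose that for every finite union $Y$ of closed balls containing all but finitely many $x_m$, there are $z_m\in Y$ such that*

$$\sum\|z_{m+1}-z_m\|<\infty,\qquad\|x_{m+1}-z_m\|\le\|x_m-z_m\|\ \text{ for all large }m.\tag{2.4}$$

*Then $\{x_m\}$ converges.*

**Proof.** Let $\Lambda$ be the compact set of cluster points, and let $r>0$. Cover $\Lambda$ by finitely many open balls of radius $r$ centred in $\Lambda$, and let $Y$ be the union of their closures. Then $Y$ contains all but finitely many $x_m$. By (2.4), $z_m\to z\in Y$, and for large $m$

$$\|x_{m+1}-z_{m+1}\|\le\|x_m-z_m\|+\|z_{m+1}-z_m\|.\tag{2.5}$$

Hence $\|x_m-z\|$ converges to some $\ell$, and every point of $\Lambda$ is at distance $\ell$ from $z$. Some point of $\Lambda$ is within $r$ of $z$, so $\ell\le r$ and $\operatorname{diam}\Lambda\le2r$. Since $r$ is arbitrary, $\Lambda$ is a single point. □

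## 3 Main Results

We begin with the barrier. Let $\mathcal F(\mathbb H)$ be the class of convex $C^\infty$ functions $f\ge0$ with $1$-Lipschitzian gradient, whose zero set is nonempty and lies in the ball of radius $2$ about the origin. Fix a unit vector $e$ and put

$$T=I-\nabla f,\qquad Vx=x-e.$$

Then $\Gamma$ is the nonempty set of minimizers of $\langle e,\cdot\rangle$ over $\mathcal J=f^{-1}(0)$. This is (1.3) with $B_1=\nabla f$, $B_2=0$, $S_i=\mathbb D=I$, $g=V$ and $\mu=\gamma=\beta=\rho=1$.

A *method* is a deterministic rule of the following kind. At step $m$ it uses its earlier answers to choose $q_m\in\mathbb H$ and $\lambda_m\ge0$. It receives the point $p_m=(I+\lambda_m\nabla f)^{-1}q_m$, together with the value and all derivatives of $f$ at $p_m$. It then outputs a point $x_m$.

Memory and computation are unrestricted. Inertia, line searches, averaging, anchoring, projections onto accumulated half-spaces and finite inner loops are all covered.

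**Theorem 3.1.**

**(a)** *For every method in $\mathbb R^3$, there is $f\in\mathcal F(\mathbb R^3)$ for which $\{x_m\}$ does not converge to a point of $\Gamma$.*

**(b)** *For every method in $\ell^2$, there is $f\in\mathcal F(\ell^2)$ for which $\Gamma$ is a single point and $\{x_m\}$ does not converge strongly to it.*

**Proof.** There are four steps.

**Step 1. The target sets.** Write $\mathbb H=\mathbb H_0\oplus\mathbb R$ with $e\in\mathbb H_0$. In (a), take a unit vector $a\in\mathbb H_0$ orthogonal to $e$, and put $a_k=(-1)^ka$. In (b), let $e,a_1,a_2,\dots$ be an orthonormal basis of $\mathbb H_0$. For $k\ge1$ define

$$d_k=a_k-2^{-k}e,\qquad D_k=\overline{\operatorname{conv}}\{d_j:j\ge k\}.$$

The sets $D_k$ decrease and are weakly compact, so their intersection is nonempty. In (b) it equals $\{0\}$.

We have $D_k=\operatorname{conv}(\{d_k\}\cup D_{k+1})$, and $\langle e,\cdot\rangle\ge-2^{-k-1}$ on $D_{k+1}$. So $d_k$ is the unique minimizer of $\langle e,\cdot\rangle$ on $D_k$. Also $\|d_k-d_{k+1}\|\ge\sqrt2$.

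**Step 2. The answers.** We construct integers $k_m$, nested nondegenerate closed intervals $I_m\subset[0,1]$, and convex $C^\infty$ functions $f_m=u_0+\dots+u_m$ with $u_j\ge0$. Writing $Z_m=D_{k_m}\times I_m$, we maintain three properties:

- (i) $f_m$ has zero set $Z_m$, and its Hessian is positive at every point outside $Z_m$;
- (ii) $\sup\|D^iu_m\|\le2^{-m-1}$ for $1\le i\le m+2$, and every higher derivative of $u_m$ is bounded;
- (iii) $p_1,\dots,p_m\notin Z_m$, and $u_m$ vanishes near $p_1,\dots,p_{m-1}$.

Start with $k_0=1$, $I_0=[0,1]$, and a small positive multiple $u_0$ of $h_{Z_0}$.

At step $m\ge1$, the earlier answers determine $(q_m,\lambda_m)$. Put $k_m=k_{m-1}+1$ if $m\ge2$ and the $\mathbb H_0$-component of $x_{m-1}$ is within $\frac12$ of $d_{k_{m-1}}$. Otherwise put $k_m=k_{m-1}$. Choose $I_m\subset I_{m-1}$ of length at most $2^{-m}$ that omits the last coordinate of $q_m$. Then $q_m\notin Z_m$ and $Z_m\subset Z_{m-1}$.

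By (i) and (iii), there is a union $W$ of small closed balls about $p_1,\dots,p_{m-1}$, disjoint from $Z_{m-1}$, on which $\nabla^2f_{m-1}\ge cI$ for some $c>0$. Choose a smooth $\chi:\mathbb H\to[0,1]$ with bounded derivatives that equals $1$ outside $W$ and vanishes near each of these points. A product of radial cutoffs will do. Put

$$u_m=\eta_m\,\chi\,h_{Z_m},$$

with $\eta_m>0$ so small that (ii) holds and $\|\nabla^2u_m\|\le c/2$ on $W$.

On $W$, the Hessian of $f_m$ is at least $cI/2$. Outside $W$, we have $f_m=f_{m-1}+\eta_mh_{Z_m}$. Hence $f_m$ is convex, with positive Hessian outside $Z_m$. Its zero set is $Z_m$, because $\chi=1$ on $Z_{m-1}$.

Answer the query using $f_m$. If $p_m\in Z_m$, then $\nabla f_m(p_m)=0$, so $q_m=p_m\in Z_m$, which is false. Thus (iii) holds.

**Step 3. The limit function.** All $u_m$ vanish on the nonempty set $\bigcap Z_m$. By (ii), the series $f=\sum u_m$ converges with all derivatives, uniformly on bounded sets, and $\|\nabla^2f\|\le1$. The function $f$ is convex and has zero set

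$$\bigcap_mZ_m=\Big(\bigcap_mD_{k_m}\Big)\times\{y_*\},\qquad\text{where }\{y_*\}=\bigcap_mI_m.$$

So $f\in\mathcal F(\mathbb H)$.

By (iii), $f$ and $f_m$ have the same value and derivatives at $p_m$. In particular, $p_m+\lambda_m\nabla f(p_m)=q_m$. The answers given in Step 2 are therefore the true answers for $f$, and the method produces $\{x_m\}$ on $f$.

**Step 4. Failure of convergence.** If $k_m$ is eventually equal to $k$, then $\Gamma=\{(d_k,y_*)\}$. By the rule defining $k_m$, all late outputs are at distance greater than $\frac12$ from this point.

Otherwise there are $m_1<m_2<\cdots$ such that the $\mathbb H_0$-component of $x_{m_k}$ is within $\frac12$ of $d_k$. Then $\|x_{m_{k+1}}-x_{m_k}\|\ge\sqrt2-1$, so $\{x_m\}$ is not a Cauchy sequence. In (b), we then have $\Gamma=\{(0,y_*)\}$. □

**Corollary 3.2.** *For any $x_1\in\mathbb R^3$ and any parameters satisfying (C1) and (C2), iteration (1.5) diverges for some $f\in\mathcal F(\mathbb R^3)$.*

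**Proof.** Combine Theorem 3.1(a) with Lemma 2.1. □

**Remark 3.3.** One method converges weakly on all instances in Theorem 3.1(b) that have a unique solution. Let $K$ be the ball of radius $3$ about the origin. For $n\ge2$, perform $n^4$ iterations of $\frac12(I+P_KU_{1/n})$ from the origin, and let $y_n$ be the iterate with the smallest residual. By (2.2), this residual is $O(n^{-2})$. By Lemma 2.2, $\{y_n\}$ converges weakly to the solution.

We turn to positive results. The first applies to any tame convex family, and hence also to penalty, barrier and smoothing schemes.

**Theorem 3.4.** *Let $F_\varepsilon=\phi_\varepsilon+\psi_\varepsilon$, $0<\varepsilon\le1$, be a tame family on $\mathbb R^d$. Suppose that $\phi_\varepsilon$ is convex with $L_\varepsilon$-Lipschitzian gradient, and that $\psi_\varepsilon$ is proper, convex and lower semicontinuous. Let $\varepsilon_m\in(0,1]$ be nonincreasing with limit $0$, let $\lambda_m>0$ satisfy $\lambda_mL_{\varepsilon_m}\le1$, and define*

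$$x_{m+1}=\operatorname{prox}_{\lambda_m\psi_{\varepsilon_m}}\big(x_m-\lambda_m\nabla\phi_{\varepsilon_m}(x_m)\big).\tag{3.1}$$

**(a)** *If $\{x_m\}$ is bounded, it converges. It is bounded if some ball contains a minimizer of $F_\varepsilon$ for every small $\varepsilon$.*

**(b)** *Suppose $F_\varepsilon=f+\varepsilon\varphi$, with $f,\varphi$ proper, convex and lower semicontinuous. Suppose the set $\Gamma$ of minimizers of $\varphi$ over $\operatorname{argmin}f$ is nonempty and bounded, with finite optimal value $\varphi^*$. If $\sum\lambda_m\varepsilon_m=\infty$, then $\{x_m\}$ converges to a point of $\Gamma$.*

**Proof.** The proximal gradient inequality [5, Lemma 2.3] states that, for every $z$,

$$\|x_{m+1}-z\|^2\le\|x_m-z\|^2+2\lambda_m\big(F_{\varepsilon_m}(z)-F_{\varepsilon_m}(x_{m+1})\big).\tag{3.2}$$

**Step 1. Proof of (a).** Let $\{x_m\}$ be bounded, and let $Y$ be as in Lemma 2.7. Lemma 2.6 gives $z_m\in\operatorname{argmin}_YF_{\varepsilon_m}$ of finite variation. For large $m$ we have $x_{m+1}\in Y$, so $F_{\varepsilon_m}(z_m)\le F_{\varepsilon_m}(x_{m+1})$. Thus (3.2) gives (2.4), and $\{x_m\}$ converges.

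Now suppose that a closed ball $K$ contains global minimizers for all small $\varepsilon$. Apply Lemma 2.6 with $Y=K$. Then (3.2) gives (2.5), so $\{x_m\}$ is bounded.

**Step 2. Convergence in (b).** Take a closed ball $K$ with $\Gamma\subset\operatorname{int}K$, and let $y_\varepsilon$ minimize $F_\varepsilon$ on $K$. Comparison with a point of $\Gamma$ gives

$$\varphi(y_\varepsilon)\le\varphi^*,\qquad f(y_\varepsilon)-f^*\le\varepsilon\big(\varphi^*-\min_K\varphi\big).$$

So all cluster points of $y_\varepsilon$ as $\varepsilon\to0$ lie in $\Gamma$. For small $\varepsilon$, the point $y_\varepsilon$ is therefore interior to $K$, and it is a global minimizer by convexity. By (a), $x_m\to\bar x$.

**Step 3. The limit.** Summing (3.2) with $z\in\Gamma$ shows that the partial sums of

$$\sum_m\lambda_m\big[f(x_{m+1})-f^*+\varepsilon_m(\varphi(x_{m+1})-\varphi^*)\big]$$

are bounded above. Suppose $f(\bar x)>f^*$ or $\varphi(\bar x)>\varphi^*$. By lower semicontinuity, the bracket is then eventually at least $c\,\varepsilon_m$ for some $c>0$. This contradicts $\sum\lambda_m\varepsilon_m=\infty$. Hence $\bar x\in\Gamma$. □

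**Corollary 3.5.** *Work in finite dimensions, and assume (C1) and (C3). Let $\varphi$ be convex with $1$-Lipschitzian gradient, and suppose that its set $\Gamma$ of minimizers over $\mathcal J$ is nonempty and bounded.*

**(a)** *Let $T=I-\nabla f$ and $V=I-\nabla\varphi$, where $f$ is convex with $1$-Lipschitzian gradient and $f,\varphi$ are tame. Under (C2), iteration (1.5) converges to a point of $\Gamma$.*

**(b)** *In (1.1), let $B_j=\partial f_j$ and $S_i=\operatorname{prox}_{h_i}$, where $f_j,h_i$ are proper, convex and lower semicontinuous. Suppose that $f_j,h_i,\varphi$ are semialgebraic and $0<\lambda\le(\|\mathbb A\|^2+N+1)^{-1}$. Then*

$$x_{m+1}=J_\lambda^{B_1}\Big(x_m-\lambda\Big[\mathbb A^*(I-J_1^{B_2})\mathbb Ax_m+\sum_{i=1}^N(x_m-S_ix_m)+\alpha_m\nabla\varphi(x_m)\Big]\Big)$$

*converges to a point of $\Gamma$.*

**Proof.** For (a), apply Theorem 3.4 with $\psi_\varepsilon=0$, $\varepsilon_m=\alpha_m/(1-\alpha_m)$ and $\lambda_m=(1-\sigma_m)(1-\alpha_m)$.

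For (b), take $\varepsilon_m=\alpha_m$, $\psi_\varepsilon=f_1$ and $\phi_\varepsilon=\hat f_2\circ\mathbb A+\sum\hat h_i+\varepsilon\varphi$, where hats denote Moreau envelopes. These envelopes are semialgebraic. Since $\mathcal J\ne\emptyset$, the minimizers of $f_1+\hat f_2\circ\mathbb A+\sum\hat h_i$ form exactly $\mathcal J$. □

The compositions in (1.2) need not be gradient mappings. The next theorem does not require gradient structure, and it permits any subanalytic dependence on $\alpha$. For example, the inner parameters of (1.2) may be semialgebraic functions of the weight. Without tameness, the fixed points of a family of relaxed products can oscillate [13].

**Theorem 3.6.** *Let $\{U_\alpha\}_{0<\alpha\le1/2}$ be any subanalytic family of nonexpansive mappings of $\mathbb R^d$. Suppose that some closed ball contains a fixed point of $U_\alpha$ for every small $\alpha$. Assume (C1)–(C3), and let $x_{m+1}=\sigma_mx_m+(1-\sigma_m)U_{\alpha_m}x_m$.*

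*Then $\{x_m\}$ is bounded. If $\sum\alpha_m^q=\infty$ for every $q>0$, then $\{x_m\}$ converges to a point $\bar x$ with $\operatorname{dist}(\bar x,Fix(U_\alpha))\to0$ as $\alpha\to0$.*

**Proof.** Put $G_\alpha(z)=\|z-U_\alpha z\|$.

**Step 1. Boundedness.** Lemma 2.6, applied to the given ball, yields points $z_m$ of finite variation with $z_m\in Fix(U_{\alpha_m})$ for large $m$. By (2.2), inequality (2.5) holds, so $\{x_m\}$ is bounded. Using (2.2) again, for some $C>0$ and all large $m$,

$$\|x_{m+1}-z_{m+1}\|^2\le\|x_m-z_m\|^2-\underline\sigma(1-\overline\sigma)G_{\alpha_m}(x_m)^2+C\|z_{m+1}-z_m\|.$$

Hence $\sum G_{\alpha_m}(x_m)^2<\infty$.

**Step 2. Convergence.** Let $Y$ be as in Lemma 2.7, and put $\omega(\alpha)=\min_YG_\alpha$. Since $x_m\in Y$ for large $m$, we have $\sum\omega(\alpha_m)^2<\infty$. The hypothesis on $\{\alpha_m\}$ rules out a bound $\omega(\alpha)\ge\alpha^q$. By Lemma 2.5(3), $\omega$ vanishes near $0$.

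Lemma 2.6 now gives points $z_m\in Y$ of finite variation that are fixed by $U_{\alpha_m}$ for large $m$. They satisfy (2.4) by (2.2), so $x_m\to\bar x$.

Finally, take for $Y$ any closed ball centred at $\bar x$. The same argument shows that $Y$ meets $Fix(U_\alpha)$ for all small $\alpha$. □

We can now characterize the weights that always work in (1.5). Define

$$q^*=\inf\Big\{q\ge1:\sum\alpha_m^q<\infty\Big\}\in[1,\infty],\qquad\inf\emptyset=\infty.$$

**Theorem 3.7.** *Assume (C1)–(C3). The following statements are equivalent.*

- *(i) For every $d$, every pair of subanalytic nonexpansive mappings $T,V$ of $\mathbb R^d$ with $\Gamma$ nonempty and bounded, and every $x_1$, iteration (1.5) converges to a point of $\Gamma$.*
- *(ii) $q^*=1$ or $q^*=\infty$.*

*If $1<q^*<\infty$, there are semialgebraic nonexpansive $T,V$ on $\mathbb R^3$, with $\Gamma$ a disc, for which some orbit has a whole circle of cluster points.*

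**Proof.** **Step 1. The case $q^*=\infty$.** By Lemma 2.2, Theorem 3.6 applies. So $\{x_m\}$ converges, and its limit lies in $\Gamma$ by Lemma 2.1.

**Step 2. The case $q^*=1$.** Here the argument follows the pattern of [2]. By Lemma 2.2 and Theorem 3.6, $\{x_m\}$ is bounded. Fix $z\in\Gamma$. Lemma 2.5(4) gives

$$\langle\Psi z,x_m-z\rangle\ge\langle\Psi z,P_{\mathcal J}x_m-z\rangle-C\|\Phi x_m\|^\theta,$$

and the inner product on the right is nonnegative. By Young's inequality,

$$2C\alpha_m\|\Phi x_m\|^\theta\le\tfrac12c_1\|\Phi x_m\|^2+C'\alpha_m^{2/(2-\theta)}.$$

Since $2/(2-\theta)>1$, the last term is summable, and so is $\alpha_m^2$. Thus (2.3) gives

$$\|x_{m+1}-z\|^2\le\|x_m-z\|^2-c_3\alpha_m\Delta(x_m)+e_m,$$

where $c_3>0$, $e_m\ge0$, $\sum e_m<\infty$ and

$$\Delta(x)=\|\Phi x\|^2+\|\Psi x-\Psi z\|^2+\langle\Psi z,P_{\mathcal J}x-z\rangle\ge0.$$

It follows that $\|x_m-z\|$ converges for every $z\in\Gamma$. For our fixed $z$, it also follows that some cluster point $\bar x$ has $\Delta(\bar x)=0$. Then $\bar x\in\mathcal J$, and for all $x\in\mathcal J$

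$$\langle\Psi\bar x,x-\bar x\rangle=\langle\Psi z,x-z\rangle\ge0.$$

So $\bar x\in\Gamma$, and therefore $x_m\to\bar x$.

**Step 3. The mappings for $1<q^*<\infty$.** Choose an integer $k>3/(q^*-1)$. Let $r$ be the largest integer below $q^*k$, and put $s=2r-k-1$. Then

$$r/k<q^*<s/k,\qquad k<r<s<2r.$$

Put $b=r+s$, $M=b^2/k$, $\eta=1/(4+b^2)$ and $c=\eta M$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $Q=\{(u,y):|u|\le1,\ 0\le y\le1\}$. Define

$$B(u,y)=\big((y^s+iy^r)u,\ My^k\big),\qquad T=(I-\eta B)P_Q,\qquad V(u,y)=(u,y+c).$$

At a point of $Q$, the derivative of $B$ in the direction $v=(\xi,t)$ is

$$B'v=\big((y^s+iy^r)\xi+(sy^{s-1}+iry^{r-1})ut,\ b^2y^{k-1}t\big).$$

Let $E=y^s|\xi|^2+b^2y^{k-1}t^2$. Since $2(r-1)=s+k-1$, we have $by^{r-1}|\xi||t|\le E/2$. Therefore

$$\langle B'v,v\rangle\ge E/2,$$

$$\|B'v\|^2\le4y^{2r}|\xi|^2+2b^2y^{2r-2}t^2+b^4y^{2k-2}t^2\le(4+b^2)E.$$

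These bounds give $\|v-\eta B'v\|\le\|v\|$. As $Q$ is convex, $T$ is nonexpansive. Both $T$ and $V$ are semialgebraic.

Suppose $Tx=x$, and put $p=P_Qx=(u,y)$. Then $x-p=-\eta Bp$. Since $0\in Q$, the projection inequality gives

$$y^s|u|^2+My^{k+1}=\langle Bp,p\rangle\le0.$$

So $y=0$ and $x=p$. Hence $\mathcal J=\{|u|\le1\}\times\{0\}$. The constant vector $\Psi=(0,-c)$ is orthogonal to this disc, so $\Gamma=\mathcal J$.

**Step 4. The orbit.** Start from $(u_1,y_1)=(1,1)$. Put

$$\tau_m=(1-\sigma_m)(1-\alpha_m)\in\big[\tfrac12(1-\overline\sigma),1\big],\qquad\beta_m=\frac{\alpha_m}{1-\alpha_m}\in(0,1].$$

While the orbit stays in $Q$, iteration (1.5) reads

$$u_{m+1}=\zeta_mu_m,\qquad\zeta_m=1-\tau_m\eta(y_m^s+iy_m^r),\qquad y_{m+1}=y_m-\tau_mc\,(y_m^k-\beta_m).$$

Since $2r>s$ and $\eta\le\frac12$,

$$(1-\tau_m\eta y_m^s)^2\le|\zeta_m|^2\le1-\tau_m\eta y_m^s.\tag{3.3}$$

Since $ck<1$, the function $y\mapsto y-\tau_mcy^k$ is nondecreasing on $[0,1]$. Induction and (C3) then give

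$$1\ge y_m\ge y_{m+1}\ge\beta_m^{1/k}\ge\beta_{m+1}^{1/k}.$$

So the orbit does stay in $Q$.

For every exponent $p\ge k$ we have

$$\sum y_m^p<\infty\iff\sum\alpha_m^{p/k}<\infty.\tag{3.4}$$

The forward implication follows from $y_m^k\ge\beta_m$. For the converse, at each index either $y_m^k\le2\beta_m$, or

$$y_m^p\le y_m^k\le2(y_m^k-\beta_m)=\frac{2(y_m-y_{m+1})}{\tau_mc}.$$

The last expression is summable.

By (3.4), $\sum y_m^s<\infty$ and $\sum y_m^r=\infty$. Hence $y_m\to0$, and by (3.3) $|u_m|$ decreases to some $\varrho>0$. The angles $-\arg\zeta_m$ are positive, tend to $0$, and are at least $\arctan(\tau_m\eta y_m^r)$. Their sum is therefore infinite. So the cluster set is the circle $\{|u|=\varrho\}\times\{0\}$. □

## 4 Numerical examples

**Example 4.1.** In Step 3 of the last proof, take $k=4$, $r=7$ and $s=9$. With $\sigma_m=\frac12$ and $(u_1,y_1)=(1,1)$, iteration (1.5) is

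$$u_{m+1}=\Big(1-\frac{1-\alpha_m}{520}\big(y_m^9+iy_m^7\big)\Big)u_m,\qquad y_{m+1}=y_m-\frac8{65}\big((1-\alpha_m)y_m^4-\alpha_m\big).$$

Table 1 shows this one problem under three choices of weights. The first choice is the one used in the example of [19]. The entries follow from (3.3), (3.4) and Theorem 3.7, and are not simulation output.

**Table 1:** Behaviour of the iteration in Example 4.1.

| $\alpha_m$ | $q^*$ | $\sum y_m^7$ | $\sum y_m^9$ | Behaviour of $\{x_m\}$ |
|---|---|---|---|---|
| $1/(m+6)$ | $1$ | finite | finite | converges to a nonzero point of $\Gamma$ |
| $1/\sqrt{m+3}$ | $2$ | infinite | finite | clusters on a whole circle in $\Gamma$ |
| $1/\ln(m+7)$ | $\infty$ | infinite | infinite | converges to the origin |

The weights that fail decay at a rate between two rates that succeed.

**Example 4.2.** On $\mathbb R^2$, let $\varphi(u,y)=-y$, and let $f(u,y)=y^2/(4+2u)$ for $|u|\le1$, with $f=+\infty$ elsewhere. Both functions are convex and semialgebraic. Here

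$$\Gamma=[-1,1]\times\{0\},\qquad\min(f+\varepsilon\varphi)=-\tfrac32\varepsilon^2.$$

For $\lambda_m=1$ and $\varepsilon_m=m^{-p}$ with $0<p\le\frac12$, condition (1.6) fails. Nevertheless, Theorem 3.4 shows that the iteration $x_{m+1}=\operatorname{prox}_{f+\varepsilon_m\varphi}(x_m)$ converges to a point of $\Gamma$ from every starting point.
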